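# WHEN DOES SUPPORT DRIVEN REWEIGHTED ℓ₁ MINIMIZATION STOP?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the SDRL1 algorithm of Mansour and Yılmaz, which gives its smallest weight to the intersection of two consecutive support estimates, has to stop. We settle the question for every algorithm that discounts its latest support estimate and computes the weight of an index from its membership in the last few estimates of a fixed size. Such an algorithm stops on every input if and only if its weights come from a linear vote in which older estimates never count more than newer ones. For every other rule, SDRL1 included, deciding whether the algorithm stops is PSPACE-complete. We then show that Gaussian matrices have the same dividing line. At every undersampling ratio, and for every rule that is not a vote, there is with high probability a signal that $\ell_1$ minimization recovers exactly and that the reweighting abandons, to oscillate forever. Changing one weight turns SDRL1 into a vote.

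## 1. Introduction

Compressed sensing recovers a sparse signal $x\in\mathbb R^N$ from $n<N$ linear measurements $y=Ax$. The standard decoder, basis pursuit (BP), is the case $w=\mathbf 1$ of

$$\operatorname*{minimize}_u\ \|u\|_{1,w}:=\sum_i w_i|u_i|\quad\text{subject to}\quad Au=y. \tag{w-BP}$$

Lowering the weights on an accurate estimate of the support improves the recovery guarantees [1]. Several algorithms obtain this information from their own earlier output. IRL1 [2] uses inverse coefficient magnitudes, while the methods of [3, 4] place a constant weight on a detected support. The SDRL1 algorithm of Mansour and Yılmaz [5] adds memory: an index is discounted once when it enters the support estimate, and again if the next estimate confirms it.

The convergence theory of reweighting rests on descent. IRL1 decreases a log-sum penalty [2], and related methods are analyzed in [6, 7]. A constant weight on the $s$ largest entries of the last iterate decreases a sorted, or trimmed, $\ell_1$ penalty [8, 9]. These results do not cover the intersection used in SDRL1. On the negative side, Aravkin, Burke and He [10] constructed matrices on which reweighted least squares misses the sparse solution. Predicting the output of the simplex method [11] or of the $k$-means method [12] is PSPACE-complete, although both are descent methods. We know of no earlier result on whether SDRL1 stops, and of no necessary and sufficient condition for a reweighting rule to stop.

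In this paper, we give such a condition. Section 2 describes the rules and singles out the *votes*. In Section 3, we first show that votes always stop. Second, we show that every other rule can run a clock, and with it any space-bounded computation. Third, we find such clocks inside a typical Gaussian matrix. Section 4 gives a cycle of SDRL1 that can be checked by hand.

## 2. Iterative reweighting with support estimates

In this section, we recall SDRL1 and place it in a general family.

### 2.1. The SDRL1 algorithm

Let $T_t$ be the set of the $s$ largest entries, in modulus, of the iterate $x^{(t)}$. To compute $x^{(t)}$, SDRL1 uses weight $\omega_2=0$ on $T_{t-1}\cap T_{t-2}$, weight $\omega_1=1/2$ on the rest of $T_{t-1}$, and weight $1$ elsewhere. Read literally, the pseudocode in [5] intersects an estimate with itself. We follow the text and Proposition 3.2 of that paper.

In [5], the size $s$ is recomputed at each iteration. We keep it fixed, so that a failure to stop cannot be blamed on a changing size. Remark 3.3 returns to the published choice.

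### 2.2. Support driven rules and votes

A *rule* with memory $m$ is a function $\phi:\{0,1\}^m\to\mathbb Q_{\ge0}$ such that $\phi(0)=1$ and $\phi(b)<1$ whenever $b_1=1$. Fix a rational $\eta>0$ with $\phi(b)\le 1-2\eta$ for all such $b$.

> **Algorithm 1. Support driven reweighting with rule $\phi$.**
>
> **Input:** $A$, $y$, $s$. Set $T_t=\emptyset$ for $t\le 0$. For $t=1,2,\dots$:
> 1. Set $w_i^{(t)}=\phi\big(1_{T_{t-1}}(i),\dots,1_{T_{t-m}}(i)\big)$.
> 2. Let $x^{(t)}$ solve (w-BP) with weights $w^{(t)}$.
> 3. Let $T_t$ index the $s$ largest entries of $|x^{(t)}|$.
> 4. Stop if $t\ge2$ and $x^{(t)}=x^{(t-1)}$.

Step 2 keeps the previous iterate if it is still optimal, and otherwise calls a fixed polynomial-time solver. Ties in step 3 are broken by index. The runs that we construct below stop, or fail to stop, regardless of these conventions.

We call $\phi$ a *vote* if

$$\phi(b)=1-\sum_{l=1}^m a_lb_l,\qquad a_1\ge a_2\ge\dots\ge a_m\ge0 .$$

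SDRL1 is not a vote unless $\omega_1=\omega_2$. Neither is a constant weight on the union of two estimates, an extrapolation with $a_2<0$, or an average that favors the older estimate. SDRL1 becomes the vote $1-(b_1+b_2)/2$ if the indices that have just *left* the estimate also receive weight $1/2$.

## 3. Theoretical results

**Theorem 3.1.** *If $\phi$ is a vote, then:*

*(a) Algorithm 1 stops on every input.*

*If $\phi$ is any other rule, then:*

*(b) Deciding whether Algorithm 1 stops on a rational input $(A,y,s)$ is PSPACE-complete. For some $c>0$ and infinitely many $N$, there are inputs whose iterates are eventually periodic with least period at least $2^{cN}$.*

*(c) Let $A$ have independent standard Gaussian entries, with $n/N\to\delta\in(0,1)$. There are $c>0$ and sizes $s=s_N$ such that, with probability tending to one, some signal $x$ with at most $(1-c)n$ nonzero entries gives $x^{(1)}=x$ and*

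$$\min\big\{\|x^{(t+1)}-x^{(t)}\|_2,\ \|x^{(t+1)}-x\|_2\big\}\ge c\,\|x^{(t)}\|_2>0\qquad\text{for all }t\ge1 .$$

*Remark 3.1.* In (c), a relative stopping tolerance below $c$ is never met. The signal depends on $A$, as in uniform recovery statements, and our size $s$ is a large fraction of $n$. We make no claim about signals chosen independently of $A$.

### 3.1. Votes always stop

*Proof of Theorem 3.1(a).* Put $a_{m+1}=0$. Then

$$w^{(t)}-w^{(t+1)}=\sum_{l=1}^m(a_l-a_{l+1})\big(1_{T_t}-1_{T_{t-l}}\big).$$

Since $|T_{t-l}|\le s$, each term has a nonnegative inner product with $|x^{(t)}|$. Hence

$$\|x^{(t+1)}\|_{1,w^{(t+1)}}\le\|x^{(t)}\|_{1,w^{(t+1)}}\le\|x^{(t)}\|_{1,w^{(t)}} .$$

There are finitely many weight vectors, and so finitely many optimal values. Both inequalities are therefore eventually equalities, and then $x^{(t)}$ is kept. ∎

For $m=1$ this is the descent argument of [8, 9]. Averaging over past states is also a known way to stabilize neural network dynamics [13]. The proof works unchanged under a constraint $\|Au-y\|_2\le\epsilon$. The substance of Theorem 3.1 is the converse.

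### 3.2. Every other rule runs a clock

We design runs on polytopes and then convert them to instances of (w-BP). A *program* consists of:

- a finite set $V$ and a size $s\le|V|$;
- a rational affine space $\mathcal L$ such that $\mathcal P=\mathcal L\cap\mathbb R^\nu_{\ge0}$ is nonempty and contained in $[0,1]^\nu$;
- rational affine maps $u:\mathcal L\to\mathbb R^V$ and $\gamma:\mathcal L\to\mathbb R$. We call $\gamma$ the *charge*.

A run computes the weights on $V$ as in step 1. At time $t$ it minimizes the *cost*

$$\langle w^{(t)}-\tau_t\mathbf 1,\,u(\xi)\rangle+(1-\tau_t)\gamma(\xi) \tag{1}$$

over $\xi\in\mathcal P$, and selects as $T_t$ the $s$ largest signed entries of $u(\xi)$. The *tilts* $\tau_t\in[0,1-2\eta]$ are zero until Section 3.4.

We assemble programs from *phases*, each with its own $\mathcal P_r,u_r,\gamma_r$, using Balas's formulation [14]. The variables are $\lambda_r\ge0$ with $\sum_r\lambda_r=1$, together with $\xi^r\in\lambda_r\mathcal P_r$, and the maps are homogenized and added. The run then chooses the cheapest point of the cheapest phase.

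**Lemma 3.2.** *Given a program, define*

$$P(\xi)=\big(2K\mathbf 1+u(\xi),\ K+\gamma(\xi),\ K\xi,\ K(\mathbf 1-\xi)\big).$$

*Extend weight vectors by $1$ outside $V$. For all $K$ above a bound of polynomial bit length, the minimizers of*

$$\|P\|_{1,w^{(t)}}-\tau_t\langle\mathbf 1,P\rangle \tag{2}$$

*on $P(\mathcal L)$ are the images of the minimizers of (1) on $\mathcal P$. For $\xi\in\mathcal P$, the vector $P(\xi)$ is nonnegative and its entries in $V$ exceed all its other entries.*

*Proof.* The last assertion is clear for large $K$. Up to a constant independent of $\xi$, expression (2) is at least the cost (1) plus $2K\sum_j(\xi_j)_-$, with equality on $\mathcal P$. Hoffman's bound gives

$$\operatorname{dist}(\xi,\mathcal P)\le H\sum_j(\xi_j)_-\qquad(\xi\in\mathcal L),$$

where $H$ has polynomial bit length [15, Theorem 10.5]. Take $2K$ larger than $H$ times a common Lipschitz constant of the costs. Then every $\xi\notin\mathcal P$ is strictly worse than its nearest point in $\mathcal P$. ∎

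Thus, if $A$ and $y$ describe the affine space $P(\mathcal L)$, Algorithm 1 reproduces the untilted run of the program.

The next proposition is the only place where we use that $\phi$ is not a vote.

**Proposition 3.3.** *Suppose that $\phi$ is not a vote, and let $p>2m$ be prime. There are a finite set $V_0$, subsets $S_r\subset V_0$ of a common size at least $p$, and rational $u_r\in\mathbb R^{V_0}$, $\theta_r$, $\gamma_r$, for $r\in\mathbb Z_p$, with the following properties.*

1. *The entries of $u_r$ exceed $\theta_r$ on $S_r$ and are below $\theta_r$ elsewhere.*
2. *If $w_t=\phi(1_{S_{t-1}},\dots,1_{S_{t-m}})$, then $r=t$ is the unique minimizer of $\langle w_t,u_r\rangle+\gamma_r$.*

*Proof.* Let $V_0$ consist of $\mu(\sigma)\ge1$ copies of each $\sigma\in\{\pm1\}^{\mathbb Z_p}$, and let $S_r=\{\sigma_r=1\}$. Then $w_t$ is a function of $\sigma_{t-1},\dots,\sigma_{t-m}$.

*Case 1: $\phi$ is not affine.* Take $\mu$ proportional to

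$$1+\sum_{|I|\ge2}\epsilon_I\prod_{r\in I}\sigma_r,$$

with small rational $\epsilon_I$. Each $S_r$ is then half of $V_0$. Let $W_t=\langle w_t,\mathbf 1\rangle$ be the total weight. In terms of Fourier coefficients on the cube, $W_t-W_r$ is proportional to

$$\sum_{|I|\ge2}\epsilon_I\big(\hat w_t(I)-\hat w_r(I)\big).$$

The nonlinear part of $w_t$ involves a nonempty proper subset of the variables, which shifts with $t$. Since $p$ is prime, these subsets are distinct. So for $r\ne t$ the linear form above is nonzero, and a generic choice of the $\epsilon_I$ makes all $W_t$ distinct.

Put $\theta_r=-W_r$, $u_r(\sigma)=\theta_r+\epsilon\sigma_r$ and $\gamma_r=W_r^2/2$. Then

$$\langle w_t,u_r\rangle+\gamma_r=\tfrac12(W_r-W_t)^2-\tfrac12W_t^2+O(\epsilon),$$

and both properties hold for small $\epsilon>0$.

*Case 2: $\phi(b)=1-\sum_la_lb_l$.* Here $a_1>0$. Extend $a$ by zero to $\mathbb Z_p$. We claim that there is $\rho\in\mathbb Q^{\mathbb Z_p}$ such that both $\rho$ and

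$$\rho^*_t=\sum_la_l\rho_{t-l}$$

attain their maximum only at $0$.

Suppose not. By Gordan's theorem, a nontrivial nonnegative combination of the linear forms $\rho_0-\rho_j$ and $\rho_0^*-\rho_t^*$, with $j,t\neq0$, vanishes identically. It must involve the second family. Comparing coefficients of $\rho_{-j}$ gives a probability vector $\beta$ on $\mathbb Z_p\setminus\{0\}$ with

$$a_j\ge\sum_t\beta_ta_{j+t}\qquad(j\ne0). \tag{3}$$

Fix $t$ with $\beta_t>0$. A negative minimum of $a$ at $j$ would, by (3), also be attained at $j+t,j+2t,\dots$, and so at $0$. Since $a_0=0$, we conclude that $a\ge0$.

Now (3) shows that $j\in\operatorname{supp}a$ implies $j-t\in\operatorname{supp}a\cup\{0\}$. Taking $j=1$ gives either $t=1$ or $-t\in\{1,\dots,m-1\}$. The second option is impossible for the largest $j\in\operatorname{supp}a$, because $p>2m$. Hence $\beta_1=1$, and (3) says that $\phi$ is a vote. This contradiction proves the claim.

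After adding a constant and scaling, assume that $\rho_0=1$ and $0<\rho_j<1$ for $j\ne0$. Take $\mu=1$, $\theta_r=\gamma_r=0$, and

$$u_r(\sigma)=\sigma_r\prod_{j\ne0}(1+\rho_j\sigma_r\sigma_{r+j}).$$

This function has the sign of $\sigma_r$. Its average is zero, and the average of $u_r\sigma_{r+j}$ is $\rho_j$. Therefore $\langle w_t,u_r\rangle=-2^{p-1}\rho^*_{t-r}$, which is smallest only at $r=t$. ∎

We call the program with the $p$ one-point phases $(u_r,\gamma_r)$ the *clock*. Case 1 explains the failure of SDRL1. Its total weight reveals the size of the intersection, and the linear program can respond to that number with any support estimate.

The clock needs the right history, whereas Algorithm 1 starts with none. The following lemma supplies it.

**Lemma 3.4.** *Given a program and sets $S_1,\dots,S_m\subset V$ of size $s$, one can construct in polynomial time a program with $2m$ more indices and size $s+m$ that behaves as follows, for any tilts. Its run first visits $m$ new one-point phases, with $T_t\cap V=S_t$. Afterwards it follows the run of the given program from that history.*

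*Proof.* Add indices $o_l,o_l'$ for $1\le l\le m$, and let $\Lambda$ be large. The new phase $r\le m$ has charge $-(1-\eta)(r-1)\Lambda$ and entries

- $\Lambda$ at $o_l$ for $l<r$;
- $1$ on $S_r\cup\{o_r\}\cup\{o_l':l>r\}$;
- $0$ elsewhere.

Treat the given program as phase $m+1$. In it, set every $o_l$ to $\Lambda$, set every $o_l'$ to a constant below all the old entries, and add $-(1-\eta)m\Lambda$ to the charge. These changes shift its cost by an amount independent of $\xi$.

Up to terms bounded independently of $\Lambda$, the cost of phase $r$ at time $t$ is

$$\Lambda\sum_{l<r}\big(w^{(t)}_{o_l}-1+\eta(1-\tau_t)\big).$$

Inductively, $o_l\in T_{t-1}$ for $l<t$, while $o_l$ has never been selected for $l\ge t$. The summand is at most $-\eta$ in the first case and at least $2\eta^2$ in the second. So phase $\min(t,m+1)$ is chosen, and the induction continues. ∎

### 3.3. Stopping is PSPACE-complete

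We couple the clock to an iterated circuit. This layout is due to Fearnley and Savani [11].

*Proof of Theorem 3.1(b).* The current iterate and the last $m$ estimates have polynomial size and determine the future. The problem is therefore in PSPACE.

For hardness, take a Boolean circuit $F:\{0,1\}^q\to\{0,1\}^q$ and a word $z$ with $z_1=0$. Deciding whether some $F^t(z)$ has first bit $1$ is PSPACE-complete, since $F$ can perform one step of a space-bounded machine.

Define a polytope whose points assign a probability distribution on $\{0,1\}$ to each wire, and a distribution on the rows of its truth table to each gate, with consistent marginals. Write $\mathrm{in}_i(b)$ and $\mathrm{out}_i(b)$ for the input and output distributions. Point masses at the inputs determine all the variables, and the outputs are then point masses given by $F$.

*Registers.* Add to $V_0$ the indices $(r,i,b)$, for $r\in\mathbb Z_p$, $1\le i\le q$ and $b\in\{0,1\}$. Those with a given $r$ form register $r$. Let $s=|S_0|+q$. At each time $t$, the estimate will consist of $S_t$ and one index from each pair in register $t+1$, thus storing a word. While this holds, the total weight $W$ of the registers is a constant, independent of the time and of the stored words.

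Phase $r$ is a copy of the circuit polytope, with charge $\gamma_r-\theta_rW$ and the following entries.

| Index | Entry |
|---|---|
| in $V_0$ | as in $u_r$ |
| $(r,i,b)$ | $\theta_r-2+\mathrm{in}_i(b)$ |
| $(r+1,i,b)$ | $\theta_r-1+2\,\mathrm{out}_i(b)$ |
| in any other register | $\theta_r-1$ |

Its cost differs from that of clock phase $r$ by at most $4pq\max\phi$. Scale all of $u_r,\theta_r,\gamma_r$ by a factor $O(q)$ so that the gaps in property 2 exceed twice this amount. Then phase $t\bmod p$ is chosen at time $t$.

Since $p>m$, all weights in register $t+1$ equal $1$ at that time, so the outputs do not affect the cost. In each pair of register $t$, the index selected at time $t-1$ has weight below $1$ and its partner has weight $1$. The unique minimizer therefore takes the stored word as its input. The entries above $\theta_t$ are then those of $S_t$ and the $q$ indices that store the output in register $t+1$. Thus each iteration applies $F$ once.

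*Halting.* Call the $p$ indices $(r,1,1)$ flags. Add a one-point phase with entries $\Lambda'$ on the flags, entries $0$ elsewhere, and charge $-(p-\eta)\Lambda'$. Choose $\eta\Lambda'$ larger than the modulus of every possible cost of the other phases.

While no flag has been selected, this phase costs $\eta\Lambda'$ and is not chosen. As soon as a flag is selected, it costs at most $-\eta\Lambda'$ and is chosen. Since $s\ge p$, it selects all the flags, and so it is chosen forever after.

Finally, use Lemma 3.4 to supply a history that stores $z$ at times $1,\dots,m$, and apply Lemma 3.2. Before halting, consecutive iterates belong to different phases. Hence Algorithm 1 stops exactly when some $F^t(z)$ has first bit $1$.

If $F$ keeps the first bit zero and increments the other bits as a binary counter, then $N=O(q)$ and the least period is at least $2^{q-1}$. ∎

*Remark 3.2.* The restricted isometry property does not help. Repeating the last two blocks of $P(\xi)$ $k$ times leaves the run unchanged. For large $K$, every null vector then satisfies $h_i^2\le\|h\|_2^2/(2k)$ for all $i$. After the rows of $A$ are orthonormalized, its restricted isometry constants obey $\delta_j\le j/(2k)$. The iterates in these instances are not sparse.

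*Remark 3.3.* Part (b) also holds with the size $\min\{l,\lfloor n\log(N/n)/2\rfloor\}$ of [5], where $l$ is the least number of entries carrying $99\%$ of the $\ell_2$ norm. First arrange that $N-n=2s+1$. To do so, append zero columns, which raise $N-n$, or add to $V$ constant entries above all the others, which raise $s$. Then repeat the last two blocks polynomially many times. This preserves $N-n$, and gives $l>s$ and $s<n\log(N/n)/2<s+1$.

### 3.4. Gaussian matrices

We now locate a copy of the clock in a Gaussian matrix, with each index replaced by a large group of columns. We use the Kashin–Garnaev–Gluskin theorem [16, Chapter 10]: for a Gaussian $n'\times N$ matrix with $n'\le N$, with probability at least $1-2e^{-cn'}$ every null vector satisfies

$$\|h\|_2\le C\sqrt{\log(eN/n')/n'}\;\|h\|_1 . \tag{4}$$

We also need to condition a random subspace on a few of its vectors. Let $H=H_1\oplus H_2$ be an orthogonal splitting of a subspace of $\mathbb R^N$. Denote by $\mathcal T(H_1,H_2)$ the law of the graph $(I+M)H_2$, where $M:H_2\to H_1$ has density proportional to $\det(I+M^TM)^{-N/2}$.

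A uniformly random subspace of $H$ of the same dimension has this form with exponent $-\dim H/2$. In particular, $\ker A\sim\mathcal T(\mathbb R^U,\mathbb R^{U^c})$ for every fixed $U$ of size $n$. The next lemma is a geometric form of a classical property of matrix $t$ distributions [17].

**Lemma 3.5.** *Let $E\sim\mathcal T(H_1,H_2)$.*

*(a) Fix subspaces $L_i\subset H_i$, and condition on $X=(I+M)L_2\subset E$ and $Y=(I-M^T)L_1\subset E^\perp$. Let $\Pi$ be the projection onto $H'=H\ominus(X+Y)$, and put $H_1'=\Pi(H_1\ominus L_1)$. Then $E\ominus X\sim\mathcal T(H_1',H'\ominus H_1')$.*

*(b) If $N-\dim H$ is bounded, an event of probability $O(e^{-cN})$ for a uniform subspace has probability $o(1)$ for $E$.*

*Proof.* (a) The conditioning leaves free only the block $M_0:H_2\ominus L_2\to H_1\ominus L_1$. Let $(e_j)$ be an orthonormal basis of $H_2\ominus L_2$. The vectors $\Pi(e_j+Me_j)$ form a basis of $E\ominus X$. Their components $e_j'$ orthogonal to $H_1'$ are linearly independent and do not depend on $M_0$. Moreover, $\Pi$ is injective on $H_1\ominus L_1$.

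So $E\ominus X$ is the graph of a map $M'$ that is an invertible affine function of $M_0$. The quantity $\det(I+M^TM)$ is the Gram determinant of the lift to $E$ of an orthonormal basis of $H_2$. It factors as the Gram determinant of a fixed basis of $X$, times that of $(e_j')$, times $\det(I+M'^TM')$. This proves (a).

(b) Put $r=N-\dim H$ and $D=\det(I+M^TM)^{-1/2}$. The density with respect to the uniform law is $D^r/\mathbb ED^r$, with the expectation taken under that law.

Realize the uniform subspace as the kernel of a Gaussian matrix $[B\ B']$ with $B$ square. Then $D=|\det B|/\det(BB^T+B'B'^T)^{1/2}$. The kernel, and hence $D$, is independent of the denominator. With $\chi_i$ denoting a chi variable with $i$ degrees of freedom,

$$\frac{\mathbb ED^{2r}}{(\mathbb ED^r)^2}\le\frac{\mathbb E|\det B|^{2r}}{(\mathbb E|\det B|^r)^2}=\prod_{i\le\dim H_1}\frac{\mathbb E\chi_i^{2r}}{(\mathbb E\chi_i^r)^2}=\prod_{i\le\dim H_1}\big(1+O(1/i)\big)=N^{O(1)}.$$

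The Cauchy–Schwarz inequality finishes the proof. ∎

**Proposition 3.6.** *Let $A$ be as in Theorem 3.1(c). Fix vectors $\pi_j\in\mathbb R^d$, indexed by a finite set $J$, and fix $\epsilon\in(0,1)$. There is $C_\epsilon\ge1$ such that the following holds with probability tending to one.*

*After the signs of some columns are changed, the indices split as $Q\cup G\cup R$, where $G$ is a disjoint union of groups $G_j$, $j\in J$. The sizes are deterministic, with $|G_j|=g\ge N/C_\epsilon$ and $|Q\cup G|\le n-g$. Moreover:*

*(i) There is $v\perp\ker A$ with $\|v\|_\infty\le1$ and $v=1$ on $Q\cup G$. Every nonnegative vector supported on $Q\cup G$ is the unique BP solution for its measurements.*

*(ii) There is a linear map $z:\mathbb R^d\to\ker A$ such that, for all $\zeta$ and all $i\in G_j$,*

$$|z(\zeta)_i-\langle\pi_j,\zeta\rangle|\le\epsilon\|\zeta\|_2,\qquad \|z(\zeta)_R\|_1\le\epsilon g\|\zeta\|_2,\qquad\|z(\zeta)\|_2\le C_\epsilon\sqrt g\,\|\zeta\|_2 .$$

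*(iii) Every null vector can be written as $z(\zeta)+f$ with*

$$\sqrt g\,\|f_{G\cup R}\|_2\le\epsilon\|f_R\|_1,\qquad\sqrt g\,\|f\|_2\le C_\epsilon\|f_R\|_1 .$$

*Proof.* Write $E=\ker A$.

*Step 1: a facet.* Solve BP with data $A\mathbf 1$. Almost surely the solution $u^0$ is unique and has a support $U$ of size $n$, with signs $\sigma$. Its dual certificate $v\perp E$ has $v_U=\sigma$ and $|v_i|<1$ off $U$. This gives (i) for any $Q\cup G\subset U$, once the columns in $U$ are multiplied by $\sigma$.

Put $h^0=u^0-\mathbf 1\in E$. For fixed $(U,\sigma)$, the vector $h^0$ is the lift of $-\mathbf 1_{U^c}$, and $v=(I-M^T)\sigma$. The event that $(U,\sigma)$ is optimal depends only on these two vectors. Condition on them and change the signs. By Lemma 3.5(a),

$$E\ominus h^0\sim\mathcal T(H_1,H_2),$$

where $H_1\oplus H_2=\{h^0,v\}^\perp$ and $H_1$ is the projection of $\mathbb R^U\cap v^\perp$ onto $(h^0)^\perp$.

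Since $\|u^0\|_1\le N$, the set $U_0=\{i\in U:|h^0_i|\le1+2N/n\}$ has at least $n/2$ elements.

*Step 2: the map $z$.* The space $H_2$ contains $\mathbb R^{U^c}\cap\{h^0,v\}^\perp$. Choose in it a $d$-dimensional subspace $L_2$ supported on $d+2$ indices, and let $Z\subset E\ominus h^0$ be its lift.

The law $\mathcal T$ is invariant under rotations of $H_1$, so the projection of $Z$ onto $H_1$ is a uniform $d$-dimensional subspace. Using auxiliary randomness, we may therefore choose a basis $z^l=\tilde z^l+e^l$ of $Z$ in which $e^l\in L_2$ and the $\tilde z^l$ are independent standard Gaussian vectors of $H_1$. Put $z(\zeta)=\sum_l\zeta_lz^l$.

The spaces $H_1$ and $\mathbb R^U$ share a subspace of dimension at least $n-2$. Hence the $\tilde z^l$ differ from independent standard Gaussian vectors of $\mathbb R^U$ by vectors whose $\ell_2$ norms are bounded in probability. Applying (4) to $z^l\in E$, and using that $e^l$ has bounded support, gives $\|z^l\|_2=O(\sqrt N)$. Consequently, in probability,

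- $\|z^l_{U^c}\|_1=o(N)$;
- the empirical law of the rows $(z_i^1,\dots,z_i^d)$, $i\in U_0$, converges to the standard Gaussian law on $\mathbb R^d$.

*Step 3: the groups.* Let $\rho>0$ be small. Put $\alpha=c_1\rho^d$ and $g=\lceil\sqrt\rho\,\alpha N\rceil$, where $c_1>0$ is small and independent of $\rho$. By Step 2, we can choose disjoint subsets of $U_0$ as follows:

- a set $R_0$ of $\lceil\alpha N\rceil$ indices whose rows have norm at most $\rho$;
- for each $j$, a set $G_j$ of $g$ indices whose rows lie within $\rho$ of $\pi_j$.

Set $R=R_0\cup U^c$ and $Q=U\setminus(R_0\cup G)$. For large $N$,

$$\|z(\zeta)_R\|_1\le(\rho\alpha+o(1))N\|\zeta\|_2\le2\sqrt\rho\,g\|\zeta\|_2 .$$

This proves (ii) when $\rho$ is small.

*Step 4: the other null vectors.* Condition also on $z$ and on the chosen sets, and put $X=\mathbb Rh^0\oplus Z$. We claim that, with probability tending to one, the projection $e$ of every $h\in E$ onto $(X+\mathbb R^Q)^\perp$ satisfies

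$$\|e\|_2\le\kappa\|e\|_1,\qquad\kappa=C\sqrt{\log(1/\alpha)/(\alpha N)} . \tag{5}$$

By both parts of Lemma 3.5, it suffices to prove this with exponentially small failure probability when $E\ominus X$ is uniform in $v^\perp\ominus X$. We may then take $E\ominus X$ to be the kernel, within that space, of a Gaussian matrix $\Gamma$ with $n-1$ rows.

The projection of $h$ onto $X^\perp$ is $e+e'$, where $e'$ lies in the fixed space $W=(X+\mathbb R^Q)\ominus X$ of dimension at most $|Q|$. Project the equation $\Gamma(e+e')=0$ onto $(\Gamma W)^\perp$. The restrictions of $\Gamma$ to $W$ and to $(X+\mathbb R^Q)^\perp$ are independent. So $e$ lies in the kernel of a Gaussian matrix with at least $n-1-|Q|\ge\alpha N$ rows, and (4) gives (5).

Since $h-e\in X+\mathbb R^Q$, we can write $h=z(\zeta)+f$ with

$$f_{Q^c}=e+\lambda h^0_{Q^c},\qquad e\perp h^0_{Q^c}.$$

The entries of $h^0_{Q^c}$ are bounded, and $N-n$ of them equal $-1$. Taking the inner product with $h^0_{Q^c}$ gives $|\lambda|\le C\|f_{Q^c}\|_1/N$, and hence $\|e\|_1\le C\|f_{Q^c}\|_1$. By (5),

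$$\sqrt g\,\|f_{Q^c}\|_2\le C\rho^{1/4}\sqrt{\log(1/\alpha)}\,\Big(\|f_R\|_1+\sqrt{|J|g}\,\|f_{Q^c}\|_2\Big).$$

The prefactor tends to zero with $\rho$. This proves the first bound in (iii).

For the second, $\|A\|\le3\sqrt N$ with probability tending to one. For a fixed unit vector $a$, we have $\mathbb P(\|Aa\|_2\le4\theta\sqrt N)\le(C\theta)^n$. The unit vectors with at most $n-\alpha N$ nonzero entries have a $\theta$-net of size at most $2^N(3/\theta)^{n-\alpha N}$.

For a small constant $\theta>0$, a union bound therefore gives $\|Aa\|_2\ge\theta\sqrt N$ for all these vectors. Since $Af=0$, it follows that $\|f_Q\|_2\le(3/\theta)\|f_{Q^c}\|_2$. ∎

Proposition 3.6 says that once the coordinates in $Q$ cost nothing to move, the groups behave like a prescribed finite system. The directions $z(\zeta)$ are almost free outside $G$, and all other directions are expensive.

*Proof of Theorem 3.1(c).*

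*The finite system.* For $t\ge2$, let $\tau_t\le1-2\eta$ be the weight at time $t$ of an index that belongs to all of $T_1,\dots,T_{t-1}$. Put $\tau_1=0$. For $t>m$ we have $\tau_t=\tau:=\phi(1,\dots,1)$.

Replace the charges of the clock by $(\gamma_r+\tau\langle\mathbf 1,u_r\rangle)/(1-\tau)$. With tilt $\tau$, its costs are then exactly those of Proposition 3.3. Apply Lemmas 3.4 and 3.2.

We obtain nonnegative vectors $P^{(t)}\in\mathbb R^J$, taking finitely many values, with $P^{(t+1)}\notin\{P^{(1)},P^{(t)}\}$. The selected set $J_t\subset J$ has a fixed size $s_0\ge1$, and its entries are strictly separated from the other entries by a positive level $\ell_t$. Parametrize the feasible affine space bijectively as

$$P^{(1)}+(\langle\pi_j,\zeta\rangle)_{j\in J},\qquad\zeta\in\mathbb R^d .$$

Let $\Phi_t(\zeta)$ be the objective (2). It is convex and piecewise linear, and its unique minimizer $\zeta_t$ corresponds to $P^{(t)}$. Only finitely many such functions occur, so

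$$\Phi_t(\zeta_t+\zeta)-\Phi_t(\zeta_t)\ge\|\zeta\|_2/C . \tag{6}$$

From now on, $C$ depends only on $\phi$ and this finite system.

*The signal.* Choose, in this order, small constants $\beta$, $\epsilon$, $\beta'$ and a large constant $\Theta$. Apply Proposition 3.6. Changing signs of columns only changes the signs of the corresponding entries of the iterates.

Let $\bar P^{(t)}\in\mathbb R^N$ equal $P_j^{(t)}$ on $G_j$ and vanish outside $G$. Define

$$x=\Theta\,1_Q+\bar P^{(1)},\qquad s=|Q|+s_0g,\qquad\bar T_t=Q\cup\bigcup_{j\in J_t}G_j .$$

We prove by induction that

$$|T_t\,\triangle\,\bar T_t|\le\beta g,\qquad|Q\setminus T_t|\le\beta'g, \tag{7}$$

$$\|(x^{(t)}-\bar P^{(t)})_{G\cup R}\|_1\le C\epsilon g,\qquad\|x^{(t)}-x\|_2\le CC_\epsilon\sqrt g . \tag{8}$$

By (i), $x^{(1)}=x$, so these hold at $t=1$. Let $t\ge2$ and assume (7) at all earlier times. Put $\bar x=x+z(\zeta_t)$, and use (iii) to write

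$$x^{(t)}=\bar x+z(\zeta)+f,\qquad\Delta=g\|\zeta\|_2+\|f_R\|_1 .$$

Let $\bar w$ be the weights generated by $\bar T_1,\dots,\bar T_{t-1}$, and let $\Psi(u)=\|u\|_{1,\bar w}-\tau_t\langle v,u\rangle$.

*An upper bound.* The term $\langle v,u\rangle$ is constant on the feasible set. By (7), the actual weights differ from $\bar w$ only on a set $B$ with $|B|\le m\beta g$ and $|B\cap Q|\le m\beta'g$. Optimality of $x^{(t)}$ gives

$$\Psi(x^{(t)})-\Psi(\bar x)\le C\|(z(\zeta)+f)_B\|_1\le C\big(\beta+\epsilon+C_\epsilon\sqrt{\beta'}\big)\Delta . \tag{9}$$

Here we used the first two bounds of (ii) and the first bound of (iii) on $B\setminus Q$, and the remaining two bounds on $B\cap Q$.

*A lower bound.* We split $\Psi(x^{(t)})-\Psi(\bar x)$ by coordinates.

- On $Q$, the summands of $\Psi$ are $2\tau_t(u_i)_-\ge0$. Their sum at $\bar x$ is at most $2\|z(\zeta_t)\|_2^2/\Theta\le\epsilon g$. So $Q$ contributes at least $-\epsilon g$.
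- On $R$, the summands lie between $2\eta|u_i|$ and $2|u_i|$. By (ii), $R$ contributes at least $2\eta\|f_R\|_1-C\epsilon(g+\Delta)$.
- On $G$, by (ii) and (iii), the contribution is at least $g\big(\Phi_t(\zeta_t+\zeta)-\Phi_t(\zeta_t)\big)-C\epsilon(g+\Delta)$.

With (6), these add up to

$$\Psi(x^{(t)})-\Psi(\bar x)\ge\Delta/C-C\epsilon(g+\Delta).$$

Comparing with (9) yields $\Delta\le C\epsilon g$. Then (ii) and (iii) give (8).

*The next estimate.* By (8), at most $CC_\epsilon^2g/\Theta^2\le\beta'g$ entries of $x^{(t)}$ in $Q$ are below $\Theta/2$. Fewer than $g$ entries outside $Q$ have modulus at least $\Theta/2$. So $T_t$ contains every entry of modulus at least $\Theta/2$, which gives the second bound in (7).

Again by (8), the set $\{i:|x_i^{(t)}|>\ell_t\}$ differs from $\bar T_t$ in at most $(C\epsilon+\beta')g$ indices. This set contains $T_t$ or is contained in it, and $|T_t|=|\bar T_t|$. Hence

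$$|T_t\,\triangle\,\bar T_t|\le2(C\epsilon+\beta')g\le\beta g,$$

which completes the induction.

Finally, (8) shows that $x^{(t+1)}$ is at $\ell_1$ distance at least $g/C$ from both $x^{(t)}$ and $x$. The $\ell_2$ distances are therefore at least $g/(C\sqrt N)$. Since $g\ge N/C_\epsilon$ and $\|x^{(t)}\|_2=O(\sqrt N)$ uniformly in $t$, the result follows. ∎

## 4. Numerical example

We close with an exact example for SDRL1 with $\omega_1=1/2$, $\omega_2=0$ and $s=1$. Let $A$ be any $5\times6$ matrix whose kernel is spanned by $h$, and let $y=Ax$, where

$$h=(8,12,2,-1,-1,-17),\qquad x=(70,60,0,1,2,51).$$

The feasible points are $x+\lambda h$. Near the interval $0\le\lambda\le3$, the first two coordinates are the largest, and they contribute the slope $8w_1+12w_2$ to the objective. The other four contribute the slopes $-21,-17,-15,-13,21$ on the successive intervals cut out by $\lambda=0,1,2,3$. This determines the run.

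| $t$ | $(w_1,w_2)$ | $8w_1+12w_2$ | $\lambda$ | $(x_1^{(t)},x_2^{(t)})$ | $T_t$ |
|---|---|---|---|---|---|
| 1 | $(1,1)$ | 20 | 0 | $(70,60)$ | $\{1\}$ |
| 2 | $(1/2,1)$ | 16 | 1 | $(78,72)$ | $\{1\}$ |
| 3 | $(0,1)$ | 12 | 3 | $(94,96)$ | $\{2\}$ |
| 4 | $(1,1/2)$ | 14 | 2 | $(86,84)$ | $\{1\}$ |
| 5 | $(1/2,1)$ | 16 | 1 | $(78,72)$ | $\{1\}$ |

The first iteration recovers $x$. Since $(T_4,T_5)=(T_1,T_2)$, the algorithm then cycles with period three. All the comparisons are strict, so the cycle survives small perturbations of $A$ and $y$. With the vote $1-(b_1+b_2)/2$, the weights at $t=4$ are $(1/2,1/2)$, the minimizer is again $\lambda=3$, and the algorithm stops.
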